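# A SHARP EFFICIENCY BOUND BETWEEN WEIGHTED AND PLUG-IN KERNEL ESTIMATORS FOR PILE-UP DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased data model $G=H(F)$, the distortion can be corrected before kernel smoothing (weighted estimator) or after it (plug-in estimator). We ask how much is lost by making the wrong choice. Efficiency is the limiting ratio of the sample sizes that give the same mean integrated squared error, each estimator using its best global bandwidth. Consider the Poisson pile-up model, a second-order kernel and a density $f$ with two square-integrable derivatives. The efficiency of the weighted estimator relative to the plug-in estimator is then at least $0.9311\ldots$, whatever the density and the intensity. This algebraic constant cannot be improved. The reverse efficiency tends to zero as the intensity grows. The weighted estimator wins at every intensity exactly when $\int (f')^3\ge0$, which covers multi-exponential decays observed through a Gaussian instrument response. The sharp constant is also obtained for binomial, negative binomial and logarithmic counts, whereas no positive bound holds over all count distributions. For Poisson counts and correspondingly smooth densities, a positive but non-explicit bound holds for every kernel order.

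**Keywords.** Asymptotic relative efficiency. Biased data. Fluorescence lifetimes. Integral inequalities. Kernel estimators. Pile-up model.

## 1. Introduction

A density $f$ with distribution function $F$ sometimes has to be recovered from a sample $Z_1,\dots,Z_n$ whose distribution function is

$$G(x)=H(F(x)),\qquad x\in\mathbb R, \tag{1}$$

where the link $H$ is known. The main example is the pile-up model, in which only the smallest of a random number of variables with law $F$ is recorded. In time-resolved fluorescence this number is a Poisson count of photons, and its parameter $\mu$ is set by the laser intensity (O'Connor and Phillips, 1984).

Comte and Rebafka (2016) study two corrections of the distortion. The *weighted* estimator gives each observation a weight depending on its rank, and then smooths. The *plug-in* estimator smooths the raw data, and then multiplies the result by an estimated weight function. A related plug-in construction appears in Navarro et al. (2015). The risk bounds of Comte and Rebafka hold up to multiplicative constants and do not rank the two corrections. In their simulations, weighting wins 60 comparisons, loses 39 and ties 9, and the plug-in estimator is occasionally much worse.

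The same alternative is classical for hazard rates (Watson and Leadbetter, 1964; Rice and Rosenblatt, 1976), for length-biased data (Jones, 1991) and for other ratio-type functions (Patil et al., 1994). In these settings the two estimators have the same leading variance and different biases, and neither is better for every target. We know of no bound on the ratio of their risks.

When two procedures cannot be ordered, the worst case may still favour one of them. Hodges and Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$ and can be arbitrarily large. We ask whether the two bias corrections are related in this way. Let $e$ be the asymptotic efficiency of the weighted kernel estimator relative to the plug-in kernel estimator, for the integrated quadratic risk and the best global bandwidths. For a kernel of order $r$, the density is assumed to have $r$ square-integrable derivatives. There are three main results.

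1. For Poisson counts and $r=2$,
$$\inf_{\mu,f}e=\Big(1-\frac{9}{7\xi}\Big)^{1/4}=0.9311\ldots,\qquad \sup_{\mu,f}e=\infty,$$
where $\xi$ is the real root of $9\xi(3\xi-7)^2=3388$. The infimum is also computed for binomial, negative binomial and logarithmic counts. Over all count distributions it is zero.
2. For Poisson counts and any order $r$, the efficiency is bounded below by a positive constant depending only on $r$. For each fixed density it grows linearly in $\mu$.
3. For Poisson counts and $r=2$, the densities for which weighting wins at every intensity are exactly those with $\int(f')^3\ge0$. For any other density, the plug-in estimator wins below one critical intensity and loses above it.

The first result comes from an identity that writes the difference between the two sides of the bound as the integral of a square. Searching for such identities by integration by parts is a known technique for fourth-order diffusion equations (Bernis, 1996; Jüngel and Matthes, 2006). Here the square vanishes along the solutions of a linear equation, and this gives the sharpness. The second result uses a maximal function estimate in the spirit of Maz'ya and Shaposhnikova (1999).

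Section 2 describes the links and the assumptions. Section 3 defines the estimators and their relative efficiency. Section 4 contains the worst-case bounds. Section 5 turns to fluorescence decays and to the published simulations, and Section 6 concludes. Proofs are gathered in Section 7.

## 2. Model and assumptions

**2.1. Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2(\mathbb R)$, and $\psi^*(t)=\int e^{-itx}\psi(x)dx$ for the Fourier transform. Let $\mathcal F_r$ be the set of probability densities in the Sobolev space $W^{r,2}(\mathbb R)$. If $f\in\mathcal F_r$, then $f,\dots,f^{(r-1)}$ are bounded, continuous and square-integrable, and they vanish at infinity. The letters $c$ and $C$ denote positive constants that may change from line to line.

**2.2. The pile-up links.** Let $Z$ be the minimum of $N\ge1$ independent variables with law $F$, where $N$ is independent of these variables and has generating function $M$. Then (1) holds with $H(u)=1-M(1-u)$.

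For $\tau\in[-1,1]$ and $\mu>0$ with $1+\tau\mu>0$, define the link $H_{\tau,\mu}$ by $H_{\tau,\mu}(0)=0$, $H_{\tau,\mu}(1)=1$ and

$$H'_{\tau,\mu}(u)\ \propto\ (1+\tau\mu u)^{-1/\tau}\quad(\tau\neq0),\qquad H'_{0,\mu}(u)\ \propto\ e^{-\mu u}.$$

This family contains the pile-up links of the usual count distributions, each conditioned on $N\ge1$.

| Law of $N$ | $\tau$ | $\mu$ |
|---|---|---|
| Binomial, $k\ge2$ trials, success probability $p$ | $-1/(k-1)$ | $(k-1)p$ |
| Poisson with parameter $\mu$ | $0$ | $\mu$ |
| Negative binomial, generating function $(1+\theta(1-s))^{-k}$ | $1/(k+1)$ | $(k+1)\theta$ |
| Logarithmic with parameter $p$ | $1$ | $p/(1-p)$ |

The geometric law corresponds to $\tau=1/2$. In each row, with $k$ fixed, $\mu$ runs through all its admissible values.

**2.3. Assumptions.** Fix an integer $r\ge1$.

(H1) The link $H$ maps $[0,1]$ onto itself, is of class $C^{r+1}$, and satisfies $H'>0$ on $[0,1]$.

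(H2) The kernel $K$ is bounded and of order $r$. That is, $\int(1+|u|^r)|K(u)|du<\infty$, $\int K=1$, $\int u^jK(u)du=0$ for $1\le j<r$, and $m_r=\int u^rK(u)du\neq0$.

The Gaussian and Epanechnikov kernels have order $r=2$ in this convention. The weight function $w=1/(H'\circ H^{-1})$ is Lipschitz and bounded away from zero. The density $g$ of the observations satisfies

$$g=H'(F)f,\qquad f=w(G)g,$$

and $f\in\mathcal F_r$ implies $g\in\mathcal F_r$.

## 3. The two estimators and their asymptotic risk

**3.1. Definitions.** Let $\hat G_n$ be the empirical distribution function and $K_h=K(\cdot/h)/h$. The estimators of Comte and Rebafka (2016) are

$$\hat f^W_h(x)=\frac1n\sum_{i=1}^n w(\hat G_n(Z_i))K_h(x-Z_i),\qquad \hat f^P_h(x)=w(\hat G_n(x))\,\frac1n\sum_{i=1}^nK_h(x-Z_i).$$

For $\bullet\in\{W,P\}$, put $R_n^\bullet=\inf_{h>0}\mathbb E\|\hat f_h^\bullet-f\|^2$, and let

$$B^W=\|f^{(r)}\|^2,\qquad B^P=\|w(G)g^{(r)}\|^2 .$$

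Both numbers are positive and finite for $f\in\mathcal F_r$.

**3.2. Relative efficiency.** The following expansion is of a standard type. Its proof only has to show that estimating the weights has a negligible effect.

**Proposition 3.1.** *Under (H1) and (H2), for $f\in\mathcal F_r$ and $\bullet\in\{W,P\}$, as $n\to\infty$,*

$$R_n^\bullet\sim(2r+1)\Big(\frac{m_r^2B^\bullet}{r!^2}\Big)^{\frac1{2r+1}}\Big(\frac{\|K\|^2\int_0^1w^2}{2rn}\Big)^{\frac{2r}{2r+1}}.$$

The plug-in estimator therefore needs asymptotically $e_r n$ observations to match the weighted estimator based on $n$ observations, where

$$e_r(f,H)=\big(B^P/B^W\big)^{1/(2r)} .$$

Values above one favour weighting, and $R_n^P/R_n^W\to e_r^{2r/(2r+1)}$. The efficiency depends on the kernel only through $r$. It is unchanged by shifting or rescaling $f$.

## 4. Worst-case efficiency

**4.1. Two obstructions.** The first statement shows that neither estimator is uniformly better. The second shows that a worst-case bound needs some assumption on the counts.

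**Proposition 4.1.**

*(i) Let $H$ be of class $C^4$, satisfy (H1) and differ from the identity. There are smooth compactly supported densities $f_1,f_2$ with $e_2(f_1,H)<1<e_2(f_2,H)$.*

*(ii) Let $H_k$ be the pile-up link for $\mathbb P(N=1)=\mathbb P(N=k)=1/2$. Then $\inf_{f\in\mathcal F_2}e_2(f,H_k)\to0$ as $k\to\infty$.*

**4.2. The sharp bound for second-order kernels.** For $\tau\in[-1,1]$, put

$$\sigma=1-\frac{4\tau}5,\qquad\rho=\frac{6\tau^2}{25},\qquad E(\xi)=\frac{\xi(15\xi+24\tau-35)}{110}.$$

Let $\xi_\tau$ be the largest real root of

$$E(\xi)\big(E(\xi)-\rho\big)=\tfrac79\,\xi\,\sigma(\sigma+\rho). \tag{2}$$

After division by $\xi$, this is a cubic equation. For $\tau=0$ it reads $9\xi(3\xi-7)^2=3388$.

**Theorem 4.2.** *For every $\tau\in[-1,1]$, we have $\xi_\tau>2$ and*

$$\inf_{\mu}\ \inf_{f\in\mathcal F_2}\ e_2(f,H_{\tau,\mu})=\Big(1-\frac9{7\xi_\tau}\Big)^{1/4},$$

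*where $\mu$ ranges over $\{\mu>0:1+\tau\mu>0\}$. The infimum is unchanged if $f$ is required to be of class $C^2$ with compact support.*

Some rounded values follow.

| Counts | $\tau$ | $\xi_\tau$ | Worst-case efficiency |
|---|---|---|---|
| Binomial, two trials | $-1$ | $25/3$ | 0.959 |
| Poisson | $0$ | 5.176 | 0.931 |
| Geometric | $1/2$ | 3.707 | 0.899 |
| Logarithmic | $1$ | 2.394 | 0.825 |

With Poisson counts, weighting thus costs asymptotically at most 7.4% more observations, or at most 5.9% more risk.

The least favourable densities are explicit. In the Poisson case, $\mu$ is large and, outside a region of probability $1/\mu$,

$$f^{4/3}\ \propto\ e^{-\nu_0\mu(1-F)}-e^{-\nu_1\mu(1-F)},\qquad \nu_0\approx0.582,\quad\nu_1\approx4.594 .$$

Such a density rises slowly and falls abruptly, like a decay curve reversed in time.

**Remark 4.1.** For Poisson counts, $S=e^{-\mu F}$ is the survival function of the first photon arrival and $\mu f$ is its hazard rate. Theorem 4.2 is then the sharp inequality

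$$\int\Big(\frac{S'''}{S}\Big)^2\ \ge\ 0.7516\ldots\int\big((\log S)'''\big)^2 .$$

No such inequality holds for all positive functions, as $S(x)=1+x^2$ shows. The proof has to use $f\ge0$.

**4.3. Kernels of arbitrary order.** The asymmetry between the two corrections is present at every order.

**Theorem 4.3.** *For every $r\ge1$ there is $c_r>0$ such that*

$$e_r(f,H_{0,\mu})\ge c_r\qquad\text{for all }\mu>0\text{ and }f\in\mathcal F_r .$$

*Moreover, for every $f\in\mathcal F_r$,*

$$\lim_{\mu\to\infty}\frac{e_r(f,H_{0,\mu})}{\mu}=\Big(\frac{\int f^{2r+2}}{\|f^{(r)}\|^2}\Big)^{1/(2r)} .$$

## 5. Application to fluorescence

Throughout this section the counts are Poisson and $r=2$.

**5.1. Densities that favour weighting.** The sign of one integral determines how the two estimators compare.

**Theorem 5.1.** *For $f\in\mathcal F_2$ and $\mu>0$,*

$$e_2(f,H_{0,\mu})^4=1+\frac{3\mu\int(f')^3+3\mu^2\int f^2(f')^2+\mu^4\int f^6}{\int(f'')^2}. \tag{3}$$

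*If $\int(f')^3\ge0$, then $e_2>1$ for every $\mu$. Otherwise there is a unique $\mu_0>0$ such that $e_2<1$ for $\mu<\mu_0$ and $e_2>1$ for $\mu>\mu_0$.*

Every symmetric density satisfies $\int(f')^3=0$. In fluorescence, $f$ is usually modelled as a convolution $f_I*f_F$ of an instrument response with a multi-exponential decay (compare Comte and Rebafka, 2012).

**Proposition 5.2.** *Let $f_F(x)=\int\theta^{-1}e^{-x/\theta}\pi(d\theta)$ for $x>0$, where $\pi$ is any probability measure on $(0,\infty)$. Let $f_I\in\mathcal F_2$ have a translate with nonnegative Fourier transform, as a Gaussian density does. Then $f=f_I*f_F$ satisfies $\int(f')^3\ge0$. Hence $e_2(f,H_{0,\mu})>1$ for every $\mu>0$.*

**5.2. Comparison with published simulations.** No new simulation is reported here. The table evaluates (3) for three test densities of Comte and Rebafka (2016). It gives the limit of $R_n^P/R_n^W$ and, in parentheses, the ratio of the global kernel oracles in their Table 2 at $n=2000$.

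| Density | $\int(f')^3$ | $\mu=0.8$ | $\mu=2$ |
|---|---|---|---|
| Normal | zero | 1.02 (1.02) | 1.12 (1.24) |
| Gamma, shape 3 | positive | 1.02 (1.03) | 1.07 (1.12) |
| Beta$(5,3)$ | negative | 0.99 (0.99) | 1.03 (1.11) |

For the Beta density,

$$\int(f')^3\approx-115.6,\qquad \int f^2(f')^2\approx51.94,\qquad \int f^6\approx28.94,\qquad \int(f'')^2=2520 .$$

This gives $\mu_0\approx1.54$, which is consistent with the reversal observed between $\mu=0.8$ and $\mu=2$.

Only rough agreement can be expected, because the simulated oracles minimise the realised error over dyadic bandwidths. At $n=500$ and $\mu=0.8$, the simulated Beta ratio is in fact slightly above one.

## 6. Conclusion

In the Poisson pile-up model, the choice between the two kernel corrections is asymptotically one-sided. With a second-order kernel and a density in $\mathcal F_2$, weighting loses less than 7% in efficiency, and it can gain without bound. For the decay models of Proposition 5.2 it always gains. This supports the preference for weighting that Comte and Rebafka (2016) drew from their experiments. Proposition 4.1 shows that the guarantee does not extend to arbitrary count distributions.

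The results concern kernel estimators at their best global bandwidths. We have not treated projection estimators or data-driven bandwidths. We have also not determined the best constant at a fixed $\mu$, or the best constants $c_r$ for $r\ge3$.

## 7. Appendix

**7.1. Proof of Proposition 3.1.** Let $\check f_h^\bullet$ be obtained from $\hat f_h^\bullet$ by replacing $\hat G_n$ with $G$. Put $\Delta_n=\|\hat G_n-G\|_\infty$ and $T_h=n^{-1}\sum_i|K_h(\cdot-Z_i)|$. Since $w$ is Lipschitz, $|\hat f_h^\bullet-\check f_h^\bullet|\le C\Delta_nT_h$. We also have

$$\|T_h\|^2\le\|K\|^2/h,\qquad \mathbb E\|T_h\|^2\le C\big(1+1/(nh)\big).$$

The inequality $\mathbb P(\Delta_n>t)\le2e^{-2nt^2}$ of Massart (1990), used with $t^2=\log n/n$, gives for all $h>0$ and $n\ge2$

$$\mathbb E\|\hat f_h^\bullet-\check f_h^\bullet\|^2\le C\,\frac{\log n}n\Big(1+\frac1{nh}\Big). \tag{4}$$

Each $\check f_h^\bullet$ is an average of independent terms, and $G(Z_1)$ is uniform on $[0,1]$. Hence, uniformly in $h$,

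$$\mathbb E\|\check f_h^\bullet-f\|^2=b^\bullet(h)+\frac{V^\bullet(h)}{nh}+O(1/n), \tag{5}$$

where

$$b^W(h)=\|K_h*f-f\|^2,\qquad V^W(h)=\|K\|^2\int_0^1w^2,$$

$$b^P(h)=\|w(G)(K_h*g-g)\|^2,\qquad V^P(h)=\iint K(u)^2\,w(G(z+hu))^2g(z)\,du\,dz .$$

The function $V^P$ is bounded away from zero. By dominated convergence it tends to $V^W$ as $h\to0$.

By (H2), $K^*(t)-1\sim m_r(-it)^r/r!$ at zero, and $|K^*(t)-1|\le C|t|^r$. For $\psi\in\{f,g\}$, Plancherel's formula and dominated convergence give

$$h^{-r}(K_h*\psi-\psi)\to(-1)^rm_r\psi^{(r)}/r!\quad\text{in }\mathbb L^2 .$$

Thus $b^\bullet(h)\sim m_r^2B^\bullet h^{2r}/r!^2$ as $h\to0$.

The function $h\mapsto\int|K^*(ht)-1|^2|\psi^*(t)|^2dt$ is continuous and positive on $(0,\infty)$, and has a positive limit at infinity. As $w$ is bounded away from zero, $\inf_{h\ge\varepsilon}b^\bullet(h)>0$ for every $\varepsilon>0$.

It follows that the infimum of $b^\bullet(h)+V^\bullet(h)/(nh)$ over $h>0$ is equivalent to the expression in the statement. This infimum is much larger than $\log n/n$. Both (4) and the remainder in (5) are therefore negligible compared with $b^\bullet(h)+V^\bullet(h)/(nh)$, uniformly in $h$. The triangle inequality completes the proof. □

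**7.2. Proof of Proposition 4.1.** Put $\varphi=-H''/H'$ and $\psi=H'''/H'$. Differentiating $g=H'(F)f$ twice gives

$$w(G)g''=f''-3\varphi(F)ff'+\psi(F)f^3 . \tag{6}$$

*Proof of (i).* Expand the square of (6) and integrate by parts the two cross terms containing $f''$. This gives

$$\Big|B^P-B^W-3\int\varphi(F)(f')^3\Big|\le C\Big(1+\int(f')^2\Big), \tag{7}$$

where $C$ depends only on $H$ and on an upper bound for $f$.

Let $f_0$ be a smooth compactly supported density, with distribution function $F_0$. Since $H$ is not affine, there is a compact interval $J$ with nonempty interior on which $f_0>0$ and $\varphi(F_0)\ne0$. Take a smooth nonzero function $\chi\ge0$ supported in $J$, and put $\Psi(t)=\cos t+\cos2t$. For large $m$,

$$F_m^\pm(x)=F_0(x)\pm m^{-3/2}\chi(x)\Psi(mx)$$

are distribution functions. Their densities are bounded uniformly in $m$, and have derivatives $\pm m^{1/2}\chi(x)\Psi''(mx)+O(1)$.

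The mean of $(\Psi'')^3$ over a period is $-3$. The integral on the left of (7) therefore equals

$$\pm m^{3/2}\Big(-3\int\varphi(F_0)\chi^3+o(1)\Big),$$

while the right side of (7) is $O(m)$. So $B^P-B^W$ takes both signs.

*Proof of (ii).* Here $H_k(u)=\frac12u+\frac12(1-(1-u)^k)$. Fix a smooth compactly supported density $g$ that is positive at its median. Let $F_k=H_k^{-1}(G)$ and $f_k=F_k'\in\mathcal F_2$. Since $H_k'\ge1/2$, we have $B^P\le4\|g''\|^2$.

On the other hand, $F_k\to(2G-1)_+$ pointwise and boundedly. If $\|f_k''\|$ were bounded along a subsequence, the limit would have a third distributional derivative in $\mathbb L^2$. This is impossible, since the limit has a corner at the median. Hence $B^W\to\infty$. □

**7.3. Proof of Theorem 4.2.** We first locate the root of (2), then prove an exact identity, and finally construct nearly extremal densities.

**Lemma 7.1.** *For $\tau\in[-1,1]$, we have $E(\xi_\tau)>\rho$ and $\xi_\tau>2$.*

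*Proof.* The function $E$ is a convex quadratic with $E(0)=0$ and $E'(0)<0$. The set $\{\xi>0:E(\xi)>\rho\}$ is therefore a half-line. On it, the factors $E(\xi)/\xi$ and $E(\xi)-\rho$ are positive and increasing, and their product increases from $0$ to $\infty$. So (2) has exactly one solution in this half-line, and it is the largest root.

If this solution were at most 2, the product would be at most $E(2)^2/2\le(19/55)^2/2<0.06$. But $\sigma\ge1/5$ and $\sigma+\rho\ge11/25$, so that $\frac79\sigma(\sigma+\rho)>0.068$. □

From now on, write $\xi=\xi_\tau$ and $E=E(\xi_\tau)$, and put

$$\eta=E+\tfrac35\tau\xi=\frac{\xi(3\xi+18\tau-7)}{22}.$$

For $H=H_{\tau,\mu}$ we have $\varphi(u)=\mu/(1+\tau\mu u)$, $\varphi'=-\tau\varphi^2$ and $\psi=(1+\tau)\varphi^2$. Write $\phi=\varphi(F)$, so that $\phi'=-\tau\phi^2f$. For $f\in\mathcal F_2$, define

$$v_1=f'',\qquad v_2=(f')^2/f,\qquad v_3=\phi ff',\qquad v_4=\phi^2f^3 .$$

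We set $v_2=0$ on $\{f=0\}$. Note that $f'=0$ on this set, because $f\ge0$.

**Lemma 7.2.** *For $f\in\mathcal F_2$ and $H=H_{\tau,\mu}$, the function $D=v_1-\frac23v_2-\xi v_3+\eta v_4$ is square-integrable, and*

$$B^P=\Big(1-\frac9{7\xi}\Big)B^W+\frac9{7\xi}\|D\|^2 . \tag{8}$$

*Proof.* For $\varepsilon>0$, integrating the derivative of $(f')^3/(f+\varepsilon)$ gives

$$\int\frac{(f')^4}{(f+\varepsilon)^2}=3\int f''\frac{(f')^2}{f+\varepsilon}.$$

By the Cauchy–Schwarz inequality and monotone convergence, $v_2\in\mathbb L^2$. Dominated convergence then gives

$$\|v_2\|^2=3\langle v_1,v_2\rangle . \tag{9}$$

Let

$$I_0=\int\phi^4f^6,\qquad I_2=\int\phi^2f^2(f')^2,\qquad I_3=\int\phi\,(f')^3 .$$

By definition, $\|v_4\|^2=I_0$, $\|v_3\|^2=\langle v_2,v_4\rangle=I_2$ and $\langle v_2,v_3\rangle=I_3$. Integrating by parts, with $\phi'=-\tau\phi^2f$, we get

$$\langle v_3,v_4\rangle=\tfrac35\tau I_0,\qquad\langle v_1,v_3\rangle=-\tfrac12I_3+\tfrac\tau2I_2,\qquad\langle v_1,v_4\rangle=-3I_2+\tfrac65\tau^2I_0 .$$

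By (6), $B^P=\|v_1-3v_3+(1+\tau)v_4\|^2$. Expanding gives

$$B^P-B^W=3I_3+3(1-3\tau)I_2+C_\tau I_0,\qquad C_\tau=1-\tfrac85\tau-\tfrac15\tau^2+\tfrac{12}5\tau^3 . \tag{10}$$

In the expansion of $\|D\|^2$, the terms $\frac49\|v_2\|^2$ and $-\frac43\langle v_1,v_2\rangle$ cancel by (9). What remains is

$$\|D\|^2-B^W=\tfrac73\xi I_3+\Big(\xi^2-\tau\xi-\tfrac{22}3\eta\Big)I_2+\Big(\eta^2+\tfrac65\tau\eta(2\tau-\xi)\Big)I_0 . \tag{11}$$

We check that each coefficient in (11) is $7\xi/9$ times the corresponding coefficient in (10). This is clear for $I_3$. For $I_2$, the definition of $\eta$ gives $\xi^2-\tau\xi-\frac{22}3\eta=\frac73\xi(1-3\tau)$.

For $I_0$, put $\gamma=\tau^2(324\tau-135)/125$. Substituting $\eta=E+\frac35\tau\xi$ and $15\xi^2=110E+(35-24\tau)\xi$, we obtain

$$\eta^2+\tfrac65\tau\eta(2\tau-\xi)=E(E-\rho)+\tfrac79\xi\gamma .$$

Since $C_\tau=\sigma(\sigma+\rho)+\gamma$, the required equality is exactly (2). Thus $\|D\|^2-B^W=\frac79\xi(B^P-B^W)$, which is (8). □

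Identity (8) proves the lower bound in the theorem. To prove sharpness, it suffices to make $\|D\|^2/B^W$ arbitrarily small.

*A parametrisation of densities.* Given $\ell>0$, take $\mu=\int_0^\ell e^{\tau s}ds$. This value is admissible, since $1+\tau\mu=e^{\tau\ell}$. Let $Y\in C^2[0,\ell]$ be positive on $(0,\ell)$, with simple zeros at both endpoints. Define

$$x(s)=\int_0^s\frac{e^{\tau t}}{\mu Y(t)^{3/4}}\,dt,\qquad f(x(s))=Y(s)^{3/4},\qquad 0\le s\le\ell .$$

The number $x(\ell)$ is finite, and we set $f=0$ outside $[0,x(\ell)]$. Then $F(x(s))=\mu^{-1}\int_0^se^{\tau t}dt$. Hence $f$ is a density, $\phi=\mu e^{-\tau s}$ and $ds/dx=\phi Y^{3/4}$.

With dots denoting derivatives in $s$,

$$f'=\tfrac34\phi Y^{1/2}\dot Y,\qquad f''=\tfrac34\phi^2Y^{1/4}\big(Y\ddot Y+\tfrac12\dot Y^2-\tau Y\dot Y\big).$$

Both expressions vanish at the endpoints, so $f$ is of class $C^2$ with compact support. In $D$, the terms in $\dot Y^2$ cancel, and

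$$D=\tfrac34\phi^2Y^{5/4}\,LY,\qquad LY=\ddot Y-(\xi+\tau)\dot Y+\tfrac43\eta Y .$$

Consequently,

$$\|D\|^2=\frac9{16}\int_0^\ell\phi^3Y^{7/4}(LY)^2ds,\qquad B^W=\frac9{16}\int_0^\ell\phi^3Y^{-1/4}\big(Y\ddot Y+\tfrac12\dot Y^2-\tau Y\dot Y\big)^2ds . \tag{12}$$

*Choice of $Y$.* Let $y$ solve $Ly=0$ on $\mathbb R$, with $y(0)=0$ and $\dot y(0)=-1$. The characteristic polynomial is

$$P(\nu)=\nu^2-(\xi+\tau)\nu+\tfrac43\eta .$$

Suppose first that $P$ has non-real roots $\alpha\pm i\omega$, with $\omega>0$. Take $\ell=\pi/\omega$ and $Y(s)=y(s-\ell)$. This function is admissible and gives $D=0$.

Suppose now that $P$ has real roots $\nu_0\le\nu_1$. By Lemma 7.1,

$$P(4\tau/5)=\tfrac43(E-\rho/2)>0,\qquad 4\tau/5<(\xi+\tau)/2 .$$

Therefore $\nu_0>4\tau/5$. The function $y$ is positive on $(-\infty,0)$. As $t\to-\infty$, it is $O(|t|e^{\nu_0t})$, and so are its first two derivatives.

Fix a smooth function $\chi$, positive on $(0,\infty)$, with $\chi(s)=s$ near zero and $\chi=1$ on $[1,\infty)$. For $\ell\ge2$, take $Y(s)=\chi(s)y(s-\ell)$. Then $LY=0$ on $[1,\ell]$, and (12) gives

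$$\|D\|^2\le C\mu^3\big(\ell e^{-\nu_0\ell}\big)^{15/4}.$$

The interval $[\ell-1,\ell]$ contributes exactly $c\mu^3e^{-3\tau\ell}$ to $B^W$, with $c$ independent of $\ell$. This constant is positive, because the squared bracket in (12) tends to $1/4$ as $s\to\ell$. It follows that

$$\frac{\|D\|^2}{B^W}\le C\ell^{15/4}\exp\Big(-\frac{15}4\Big(\nu_0-\frac{4\tau}5\Big)\ell\Big)\longrightarrow0\qquad(\ell\to\infty).$$

Together with (8), this proves the theorem. □

**7.4. Proof of Theorem 4.3.** Denote the Hardy–Littlewood maximal function by

$$\mathcal MQ(x)=\sup_{\delta>0}\frac1{2\delta}\int_{x-\delta}^{x+\delta}|Q| .$$

It satisfies $\|\mathcal MQ\|\le C\|Q\|$ (Stein, 1970, Chapter I).

**Lemma 7.3.** *Let $k\ge2$. Let $S$ be positive and nonincreasing on $\mathbb R$, with $S^{(k-1)}$ locally absolutely continuous, and put $Q=|S^{(k)}|/S$. At every point where $0<\mathcal MQ(x)<\infty$,*

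$$|S^{(j)}(x)|\le C_k\,S(x)\,\mathcal MQ(x)^{j/k},\qquad1\le j<k,$$

*where $C_k$ depends only on $k$.*

*Proof.* We may take $x=0$. Let $T$ be the Taylor polynomial of $S$ at zero, of degree $k-1$. For $\delta>0$, put $\varepsilon=2\delta^k\mathcal MQ(0)$. Taylor's formula and the monotonicity of $S$ give

$$\sup_{[-\delta,\delta]}|S-T|\le\delta^{k-1}\int_{-\delta}^\delta QS\le\varepsilon S(-\delta).$$

All norms on the polynomials of degree less than $k$ are equivalent. After rescaling, there is thus a constant $A$, depending only on $k$, such that

$$\Sigma:=\sum_{j<k}\delta^j|S^{(j)}(0)|\le A\sup_{[0,\delta]}|T|\le A\big(S(0)+\varepsilon S(-\delta)\big).$$

The last step uses $0<S\le S(0)$ on $[0,\delta]$. Next,

$$S(-\delta)\le\Sigma+\varepsilon S(-\delta)\le AS(0)+(A+1)\varepsilon S(-\delta).$$

Choose $\delta$ so that $(A+1)\varepsilon=1/2$. Then $S(-\delta)\le2AS(0)$, and hence $\Sigma\le2AS(0)$. Since $\delta^{-k}=4(A+1)\mathcal MQ(0)$, the lemma follows. □

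Apply the lemma with $S=e^{-\mu F}$ and $k=r+1$. For the Poisson link,

$$\mu\,w(G)g^{(r)}=-S^{(k)}/S,\qquad\mu f^{(r)}=-(\log S)^{(k)} .$$

In particular, $\|Q\|^2=\mu^2B^P$ is positive and finite, so $0<\mathcal MQ<\infty$ almost everywhere.

By Faà di Bruno's formula, $(\log S)^{(k)}-S^{(k)}/S$ is a fixed linear combination of products $\prod_{j<k}(S^{(j)}/S)^{n_j}$ with $\sum_j jn_j=k$. Lemma 7.3 therefore gives

$$|(\log S)^{(k)}|\le Q+C\,\mathcal MQ\quad\text{almost everywhere}.$$

The maximal inequality yields $B^W\le CB^P$, with $C$ depending only on $r$. This is the first assertion.

For the second, note that $w(G)g^{(r)}=e^{\mu F}(fe^{-\mu F})^{(r)}$ is a polynomial of degree $r$ in $\mu$, with coefficients in $\mathbb L^2$. Its leading coefficient is $(-1)^rf^{r+1}$. Hence $B^P\sim\mu^{2r}\int f^{2r+2}$ as $\mu\to\infty$. □

**7.5. Proof of Theorem 5.1.** Formula (3) is (10) with $\tau=0$ and $\phi=\mu$. After division by $\mu$, the numerator in (3) is a strictly increasing function of $\mu$. It tends to $3\int(f')^3$ at zero and to infinity at infinity. Both conclusions follow. □

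**7.6. Proof of Proposition 5.2.** After a translation, we may assume that $f_I^*\ge0$. For $s>0$,

$$f_F^*(s)=\int\frac{1-is\theta}{1+s^2\theta^2}\,\pi(d\theta)=|f_F^*(s)|\,e^{-i\vartheta(s)},\qquad\vartheta(s)=\arctan\big(sT(s)\big).$$

Here $T(s)$ is the mean of $\theta$ under the probability measure proportional to $(1+s^2\theta^2)^{-1}\pi(d\theta)$.

For $s<s'$, the ratio $(1+s^2\theta^2)/(1+s'^2\theta^2)$ decreases with $\theta$. By Chebyshev's covariance inequality, $T$ is nonincreasing. Since $\arctan$ is increasing and subadditive on $[0,\infty)$, it follows that $\vartheta(s+t)\le\vartheta(s)+\vartheta(t)$. As $0<\vartheta<\pi/2$, we get

$$\sin\big(\vartheta(s)+\vartheta(t)-\vartheta(s+t)\big)\ge0,\qquad s,t>0 . \tag{13}$$

Extend $\vartheta$ as an odd function. Then $f^*=Ae^{-i\vartheta}$, with $A$ even and nonnegative. Since $f\in\mathcal F_2$, the function $sf^*(s)$ belongs to $\mathbb L^1\cap\mathbb L^2$. Writing $v=-s-t$, Fourier inversion gives

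$$\int(f')^3=-\frac1{4\pi^2}\iint stv\,A(s)A(t)A(v)\,\sin\big(\vartheta(s)+\vartheta(t)+\vartheta(v)\big)\,ds\,dt .$$

The integrand is symmetric in $(s,t,v)$ and is unchanged when all three signs are reversed. Two of the three variables have the same sign, so it suffices to consider $s,t>0$. There $-stv>0$, and the sine is nonnegative by (13). Hence $\int(f')^3\ge0$, and Theorem 5.1 applies. □
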